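# Private Signaling in Spatial Resource Competition with Many Locations: A Logarithmic Approximation under Spare Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal observes the resources at $M$ locations and privately advises $N$ agents on whether and where to move. Agents have arbitrary moving costs, receive zero if they stay, and earn less at a location as more agents go there. We give an exactly persuasive mechanism that can be computed in polynomial time for any $M$ and any explicitly given prior. If no agent would move without information, it obtains an $\Omega(1/\log NM)$ fraction of the first-best welfare. Otherwise, it obtains the same fraction of the welfare of the optimal private mechanism under two conditions: the curvature assumptions of Yang, Iyer and Frazier, and *spare supply*, meaning that a potential-maximizing no-information equilibrium leaves at least half of each cost type at home.

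The logarithmic loss against the first best is unavoidable. For general decreasing payoffs, even if no agent would move without information, no polynomial time algorithm approximates the optimal mechanism within $(\log NM)^{1-\varepsilon}$ unless NP has quasi-polynomial algorithms. Without spare supply, approximation within any polynomial factor is NP-hard. Finally, for identical agents and a cap on the number sent to each location, we solve the large-population limit exactly by a linear program of polynomial size.

## 1 Introduction

A ride-hailing platform knows where demand has appeared before its drivers do. A labor agency knows which cities are hiring before workers do. In both cases, announcing the good news can destroy its value, because agents keep arriving until the gain no longer covers the cost of the trip.

Yang, Iyer and Frazier [22] showed how private recommendations can prevent this. They computed the optimal mechanism when agents choose between staying and moving to a single destination. They suggested that the problem with many locations may be intractable, and asked whether some mechanism comes with a provable welfare guarantee.

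Many locations create a new obstacle. An agent sent to one destination learns something about the others, and may prefer one that the principal is trying to keep uncrowded. Meanwhile, the two obvious mechanisms have no useful guarantee. Suppose one destination holds a unit resource with probability $1/(2N)$, movers share it equally, and moving costs $1/N$. No disclosure yields zero welfare. Full disclosure draws at least $N-1$ agents in every pure equilibrium when the resource is present, leaving at most a $1/(N-1)$ fraction of the welfare obtained by informing one agent.

How much welfare can private signals preserve across many locations, and can the principal find such signals efficiently? We show that, when agents are not scarce, the principal need lose only a logarithmic factor.

### 1.1 Overview of Model and Main Results

Each of $N$ agents either stays home or moves to one of $M$ destinations. Moving costs may depend arbitrarily on the agent and the destination, and resources may be arbitrarily correlated across destinations. The principal commits to a private signaling mechanism to maximize the agents' total expected utility.

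Our main result, Theorem 1 in Section 3, is a polynomial time mechanism with the following guarantees.

- If no agent moves without information, it is within $O(\log NM)$ of the first best. Payoffs need only be nonincreasing in the number of competitors.
- Under the curvature assumptions of [22] and spare supply (Assumptions 1 and 2), it is within $O(\log NM)$ of the optimal private mechanism.
- Under the curvature assumptions alone, the latter bound holds with an additive term that measures how hard the uninformed movers are to replace.

The linear programs behind the mechanism contain neither the welfare objective nor any incentive constraint. They maximize the potential of the game, subject to redirecting at most $m$ agents from a default plan in each state. We show that every such program yields an exactly persuasive mechanism, whose welfare is at least $m$ times the shadow price of the budget. One of logarithmically many budgets then gives the guarantee. When some agents move without information, we also compare with a mechanism that ignores the state.

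Section 4 gives three limits. First, the optimal private mechanism can fall short of the first best by a factor $\Omega(\log N)$, even when no agent moves without information. Second, for that class of instances and general decreasing payoffs, a $(\log NM)^{1-\varepsilon}$-approximation would give quasi-polynomial algorithms for NP. Our ratio therefore has the best possible exponent for this class. Third, without spare supply, even exponentially large approximation factors are NP-hard.

Section 5 treats identical agents, with a cap on the number sent to each destination. As the population grows, the problem converges to a linear program of polynomial size in $M$. Its solution sets the loads at all destinations using one common random number.

### 1.2 Related Work

We use Bayesian persuasion [15] and Bayes correlated equilibrium [3]. The closest work is that of Zhou, Nguyen and Xu [23], who extend [22] to singleton congestion games with a constant number of resources. For many resources, they show that a dual separation problem is NP-hard, and leave the complexity of private signaling open.

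Other work with many resources treats public signals and nonatomic agents [6, 12], weakens persuasiveness to an ex ante condition [7], or uses polynomial optimization for nonatomic routing [24]. Bounds through the price of anarchy [19] do not help here, since entry can dissipate all welfare. To our knowledge, no earlier algorithm gives a polylogarithmic guarantee in our model with an unbounded number of locations.

Several ingredients come from elsewhere. Denti and Ravid [9] show that equilibria of games with costly information acquisition are Bayes correlated equilibria, in which each player's payoff net of information costs is at least her uninformed value. Our budget acts as a fictitious information cost, and Lemma 2 uses the same reasoning. Selecting outcomes by Rosenthal's potential [20] follows [1]. Trying logarithmically many scales follows envy-free pricing [14], and the rounding in Lemma 1 is standard [5]. Proposition 1 uses the resampling device of Dughmi and Xu [11].

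Our logarithmic hardness proof adapts the geometric scales and semi-induced matchings used for pricing problems [4, 8]. Strong inapproximability of equilibrium welfare is known for other succinct games [2]. The coupling in Section 5 is the one underlying the Lovász extension [18].

## 2 Model and Preliminaries

### 2.1 Model

Agent $i\in[N]$ chooses $a_i\in\{0,1,\dots,M\}$, where $0$ means staying home. The *load* $n_\ell=n_\ell(a)$ is the number of agents at destination $\ell\in[M]$. A state $\theta$ is drawn from a prior $\mu$ with finite support $\Theta$. Utilities are

$$
U_i(\theta,a)=\begin{cases} f_\ell(\theta,n_\ell)-r_{i\ell}, & a_i=\ell\in[M],\\ 0,& a_i=0.\end{cases}
$$

The moving costs $r_{i\ell}$ are nonnegative. The resource sharing functions $f_\ell(\theta,n)$ are nonnegative and nonincreasing in $n\in[N]$. All data are listed explicitly as rational numbers. The model of [22] has $M=1$ and $f_1(\theta,n)=\theta F(n)$.

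We set $f_\ell(\theta,N+1)=f_\ell(\theta,N)$ and $D_\ell(\theta,n)=f_\ell(\theta,n)-f_\ell(\theta,n+1)\ge0$. A bar denotes the average over the prior, as in $\bar f_\ell(n)$. Some results use the following curvature conditions from [22].

**Assumption 1.** For all $\ell$ and $\theta$, $f_\ell(\theta,n)$ is convex and $nf_\ell(\theta,n)$ is concave in $n\in[N]$.

### 2.2 Information structure

By the revelation principle, a mechanism draws a profile $a$ given $\theta$ and privately recommends $a_i$ to agent $i$. It is *persuasive* if

$$
\mathbb E\Big[\mathbf 1\{a_i=\ell\}\big(U_i(\theta,a)-U_i(\theta,(k,a_{-i}))\big)\Big]\ge0\quad\text{for all } i \text{ and all } \ell,k\in\{0,\dots,M\}. \tag{1}
$$

As in [22], agents follow persuasive recommendations. Social welfare is $W=\sum_iU_i$. Let $\mathrm{OPT}$ be the largest expected welfare of a persuasive mechanism. It is at most the first best, $\mathrm{FB}=\mathbb E\max_aW(\theta,a)$.

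### 2.3 Potential and the no-information equilibrium

Rosenthal's potential is

$$
\Phi(\theta,a)=\sum_{\ell=1}^M\sum_{j=1}^{n_\ell}f_\ell(\theta,j)-\sum_{i:a_i\ne0}r_{ia_i}.
$$

A unilateral deviation changes $\Phi$ by the change in the deviator's utility. Hence every maximizer $a^0$ of $\bar\Phi$ is an equilibrium without information. Monotonicity of $f$ gives $W\le\Phi$. Our analysis centers on the value of information as measured by the potential,

$$
\Gamma=\mathbb E\max_a\Phi(\theta,a)-\max_a\bar\Phi(a).
$$

We say that *no agent moves without information* if $\bar f_\ell(1)\le r_{i\ell}$ for all $i,\ell$. In that case $\max_a\bar\Phi(a)=0$, and so $\Gamma\ge\mathrm{FB}$.

The next condition is weaker. Two agents have the same *type* if they have the same moving costs, for example because they start at the same place.

**Assumption 2 (spare supply).** Some maximizer $a^0$ of $\bar\Phi$ moves at most half of the agents of each type.

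This restricts only the no-information outcome. A mechanism may still move every agent.

## 3 Private Signaling Mechanism

Let $X$ be the set of fractional assignments $x=(x_i)_{i\in[N]}$, where each $x_i$ is a distribution on $\{0,\dots,M\}$. Action profiles are the integral points of $X$. The *coordinates* of $x$ are its entries $x_{i\ell}$ together with its $M$ loads $\sum_ix_{i\ell}$.

We extend $\Phi(\theta,\cdot)$ to $X$ by taking the cost term to be linear and interpolating each sum $\sum_{j\le n}f_\ell(\theta,j)$ linearly between integer loads. Fractional assignments can then be implemented without loss. All proofs are in Appendix A.

**Lemma 1.** For any $x\in X$, one can compute in polynomial time a distribution over profiles $a$ with mean $x$, such that $z(a)\in\{\lfloor z(x)\rfloor,\lceil z(x)\rceil\}$ for every coordinate $z$. It satisfies $\mathbb E\,\Phi(\theta,a)=\Phi(\theta,x)$ for each $\theta$.

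We call this distribution a *rounding* of $x$.

The principal now chooses a default plan $d\in X$ and an assignment $x^\theta\in X$ for each state. The total variation distance $\mathrm{TV}(x_i^\theta,d_i)=\frac12\sum_\ell|x^\theta_{i\ell}-d_{i\ell}|$ is the least probability with which agent $i$ must be redirected from the default. For a budget $m>0$, consider the program

$$
\begin{aligned}
\text{(LP.1)}\qquad \Psi(m)=\max\quad&\sum_\theta\mu(\theta)\sum_{\ell=1}^M\Big(\sum_{j=1}^Nf_\ell(\theta,j)\,y^\theta_{\ell j}-\sum_{i=1}^Nr_{i\ell}\,x^\theta_{i\ell}\Big)\\
\text{s.t.}\quad&\sum_jy^\theta_{\ell j}=\sum_ix^\theta_{i\ell},\qquad \theta\in\Theta,\ \ell\in[M],\\
&\sum_i\mathrm{TV}(x_i^\theta,d_i)\le m,\qquad\theta\in\Theta,\\
&d,x^\theta\in X,\quad 0\le y^\theta_{\ell j}\le1 .
\end{aligned}
$$

Linearizing the absolute values gives a linear program of polynomial size. After optimizing over $y$, its objective is $\mathbb E\,\Phi(\theta,x^\theta)$. The *budget-$m$ mechanism* takes an optimal solution and, in state $\theta$, recommends a profile drawn from a rounding of $x^\theta$.

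**Lemma 2.** For every $m>0$, the budget-$m$ mechanism is persuasive, and its expected welfare is at least $\Psi(2m)-\Psi(m)$.

The idea is as follows. Suppose an agent would gain by replacing recommendation $\ell$ with $k$. Making that replacement in every state, and also in the default plan, uses no additional budget and raises the potential. Similarly, keeping an agent at home in all states frees the budget she was using, so her utility must cover the shadow price of that budget.

The bounds of Lemma 2 telescope as the budget doubles. It remains to show that the doubling can start from an inverse polynomial budget, however rare or valuable individual states may be.

**Lemma 3.** Let $\eta=1/(12NM)$. For every $m\ge N$, we have $\Psi(m)-\Psi(\eta)\ge\Gamma/4$.

Thus some budget obtains welfare $\Omega(\Gamma/\log NM)$. This suffices when no agent moves without information.

In general, $\Gamma$ can be much smaller than $\mathrm{FB}$, and we compare it with $\mathrm{OPT}$ instead. With spare supply, idle agents compete away almost all welfare that does not come from information. What remains is a rent due to the indivisibility of agents. Let $a^0$ be as in Assumption 2, let $b_\ell$ be its loads, and put $r_\ell=\min_ir_{i\ell}$. We measure this rent by

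$$
Q=\sum_{\ell:b_\ell=1}\big(\bar f_\ell(1)-r_\ell\big)+\sum_{\ell:b_\ell\ge2}b_\ell\bar D_\ell(b_\ell).
$$

**Lemma 4.** Under Assumptions 1 and 2, $\mathrm{OPT}\le2\Gamma+3Q$.

The following *rotation mechanism* recovers a constant fraction of $Q$ without observing the state. Pair each mover in $a^0$ with a distinct idle agent of her type. Let

$$
S=\big\{\ell: b_\ell\ge2,\ \ \bar f_\ell(b_\ell)-r_\ell\le\bar D_\ell(b_\ell)/3\big\}.
$$

The *team* of $\ell\in S$ consists of its $b_\ell$ movers and their partners. Toss one fair coin. On heads, send a uniformly random set of $b_\ell$ team members to each $\ell\in S$. On tails, send a uniformly random set of $b_\ell-1$. The other team members stay home, and agents in no team follow $a^0$.

**Lemma 5.** Under Assumptions 1 and 2, the rotation mechanism is persuasive and has expected welfare at least $Q/4$.

Let $J=\lceil\log_2(12N^2M)\rceil$. The full procedure is as follows.

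> **Algorithm 1.**
> 1. For $m=\eta,2\eta,\dots,2^{J-1}\eta$, solve (LP.1) and form the budget-$m$ mechanism.
> 2. Compute a maximizer $a^0$ of $\bar\Phi$, choosing one that satisfies Assumption 2 if possible. Form the mechanism that always recommends $a^0$. If Assumption 2 holds, also form the rotation mechanism.
> 3. Return the mechanism with the highest expected welfare, denoted $\mathrm{ALG}$.

To cover instances without spare supply, define

$$
\Delta=\min_s\sum_{\ell=1}^M\ \sum_{i:a_i^0=\ell}\big(r_{s(i)\ell}-\bar f_\ell(b_\ell+1)\big).
$$

Here $a^0$ is the profile from Step 2, $b_\ell$ are its loads, and $s$ ranges over injections from its movers to its idle agents. We set $\Delta=\infty$ if there is no such injection. Each term is the loss that an idle substitute would incur by entering, so $\Delta$ is small when the movers have close substitutes.

**Theorem 1.** Algorithm 1 runs in polynomial time and returns a persuasive mechanism with $\mathrm{ALG}\ge\Gamma/(4J)$. Moreover:

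(a) If no agent moves without information, then $\mathrm{OPT}\le\mathrm{FB}\le4J\cdot\mathrm{ALG}$.

(b) Under Assumptions 1 and 2, $\mathrm{OPT}\le(8J+12)\,\mathrm{ALG}$.

(c) Under Assumption 1, $\mathrm{OPT}\le(8J+4)\,\mathrm{ALG}+4\Delta$.

These ratios do not depend on the number of states. This lets us handle priors with exponentially large support, such as independent resource levels.

**Proposition 1.** Suppose $0\le f_\ell\le1$, and the prior is accessible only through independent samples. For every $\varepsilon>0$, there is an exactly persuasive mechanism with expected welfare at least $(\Gamma-\varepsilon)/(4J)$. It uses at most $\lceil(NM/\varepsilon)^2\rceil$ samples, and time polynomial in the size of the samples and the costs.

## 4 Limits of Private Signaling

With one destination, Proposition 1 of [22] shows that the first best is attainable when the resource is sufficiently unlikely. With many destinations this fails by a logarithmic factor, so the comparison with $\mathrm{FB}$ in Theorem 1(a) is tight up to a constant.

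**Proposition 2.** For every $M$, there is an instance with $N=2^M$ identical agents and two states, in which Assumption 1 holds, no agent moves without information, and $\mathrm{FB}\ge\frac1{12}(\log_2N)\,\mathrm{OPT}$.

An algorithm might still do better against $\mathrm{OPT}$, or avoid any condition on supply. The next theorem limits both possibilities.

**Theorem 2.**

(a) Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial time algorithm approximates $\mathrm{OPT}$ within a factor $(\log NM)^{1-\varepsilon}$. This holds even if no agent moves without information, $\theta\in\{0,1\}$, and $f_\ell(\theta,n)=\theta F_\ell(n)$ with $F_\ell$ convex and nonincreasing.

(b) Fix an integer $c\ge1$. Without Assumption 2, approximating $\mathrm{OPT}$ within a factor $2^{(NM)^c}$ is NP-hard. This holds even with one state and equal sharing, $f_\ell(n)=v_\ell/n$, which satisfies Assumption 1.

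**Remark.** The instances in part (a) are covered by Theorem 1(a). They violate Assumption 1, because $nF_\ell(n)$ is not concave.

## 5 Optimal Signaling for a Large Pool of Identical Agents

Suppose $r_{i\ell}=r_\ell$ for all $i$, and write $u_\ell(\theta,n)=f_\ell(\theta,n)-r_\ell$. In this section the principal may send at most $C$ agents to each destination. We assume that $N>MC$ and that $u_\ell(\theta,C+1)<0$ for all $\ell,\theta$. Let $\mathrm{OPT}_C$ be the optimal welfare under this cap.

Summing (1) over agents gives, for all destinations $\ell$ and $k$,

$$
\mathbb E[n_\ell u_\ell(\theta,n_\ell)]\ge0,\qquad \mathbb E[n_\ell u_\ell(\theta,n_\ell)]\ge\mathbb E[n_\ell u_k(\theta,n_k+1)]\quad(k\neq\ell), \tag{2}
$$

$$
\mathbb E\Big[\Big(N-\sum_{\ell}n_\ell\Big)u_k(\theta,n_k+1)\Big]\le0. \tag{3}
$$

Conversely, any distribution of loads satisfying (2) and (3) is persuasive when the movers are chosen uniformly at random. The *large-pool problem* replaces (3) by its limit as $N\to\infty$, namely $\mathbb E[u_k(\theta,n_k+1)]\le0$.

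In this problem, the dependence between loads in a given state matters only through the right side of (2). That side is smallest when $n_\ell$ and $n_k$ rise together, because an agent sent to $\ell$ then expects $k$ to be crowded too.

Let $y^\theta_{\ell j}=\mathbb P(n_\ell\ge j\mid\theta)$, with indices $j,h$ ranging over $[C]$. The expected welfare at $\ell$ is

$$
A_\ell(y)=\sum_\theta\mu(\theta)\sum_jy^\theta_{\ell j}\big(ju_\ell(\theta,j)-(j-1)u_\ell(\theta,j-1)\big),
$$

where the last product is zero for $j=1$. Consider

$$
\begin{aligned}
\text{(LP.2)}\qquad\max\quad&\sum_\ell A_\ell(y)\\
\text{s.t.}\quad&A_\ell(y)\ge\sum_\theta\mu(\theta)\sum_j\Big(u_k(\theta,1)y^\theta_{\ell j}-\sum_hD_k(\theta,h)\min\{y^\theta_{\ell j},y^\theta_{kh}\}\Big),\quad \ell\ne k,\\
&\sum_\theta\mu(\theta)\Big(u_k(\theta,1)-\sum_hD_k(\theta,h)y^\theta_{kh}\Big)\le0,\quad k\in[M],\\
&A_\ell(y)\ge0,\qquad1\ge y^\theta_{\ell1}\ge\dots\ge y^\theta_{\ell C}\ge0,\quad \ell\in[M],\ \theta\in\Theta .
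\end{aligned}
$$

Since $D_k\ge0$, each minimum can be replaced by a variable bounded above by both arguments. This gives a linear program with $O(|\Theta|M^2C^2)$ variables and constraints.

**Theorem 3.** In the setting of this section, let $y$ solve (LP.2). Draw one uniform $\xi\in(0,1)$, and in state $\theta$ send $|\{j:y^\theta_{\ell j}\ge\xi\}|$ agents to each destination $\ell$. This is optimal for the large-pool problem.

For finite $N$, let $B=\max|u_\ell(\theta,n)|$ over all $\ell$, $\theta$ and $n\le C+1$, and let $-\delta$ be the largest negative value among these utilities. Put $\varepsilon=MCB/((N-MC)\delta)$. An exactly persuasive mechanism with welfare at least $\mathrm{OPT}_C/(1+\varepsilon)^2$ can be computed in polynomial time.

## 6 Discussion

Limiting how many agents respond to the state gives a logarithmic welfare guarantee for any number of locations, under the conditions of Theorem 1(a) or (b). By Theorem 2(b), no comparable guarantee holds for all instances unless P = NP. Theorem 3 also complements the message of [22]. The principal wants to de-correlate individual agents at one destination, but with a large pool of identical agents she should correlate the loads at different destinations as strongly as possible.

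We do not know whether a constant-factor approximation to $\mathrm{OPT}$ is possible when Assumptions 1 and 2 both hold. Our guarantees also concern the equilibrium in which recommendations are followed, and a single round of movement. Repeated migration, where agents learn from the locations they visit, remains open.

## A Proofs

**Proof of Lemma 1.** Consider the set of $x'\in X$ with $\lfloor z(x)\rfloor\le z(x')\le\lceil z(x)\rceil$ for every coordinate $z$. It is a bipartite flow polytope with integral supplies and bounds, so its vertices are action profiles. It contains $x$, and a decomposition of $x$ into vertices can be found in polynomial time [13]. On this polytope each load stays between two consecutive integers, so every $\Phi(\theta,\cdot)$ is affine. ∎

In particular, $\Phi(\theta,\cdot)$ and $\bar\Phi$ have the same maxima over $X$ as over action profiles.

**Proof of Lemma 2.** Fix the optimal solution $(d,x,y)$. Attach multipliers $\mu(\theta)p^\theta_\ell$ to the load equations and $\mu(\theta)\tau^\theta\ge0$ to the budget constraints. Put $w^\theta_{i\ell}=p^\theta_\ell-r_{i\ell}$ and $w^\theta_{i0}=0$. By linear programming duality, the multipliers can be chosen so that $(d,x,y)$ maximizes

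$$
\sum_\theta\mu(\theta)\Big[\sum_{\ell,j}\big(f_\ell(\theta,j)-p^\theta_\ell\big)y^\theta_{\ell j}+\sum_i\Big(\langle w_i^\theta,x_i^\theta\rangle-\tau^\theta\,\mathrm{TV}(x_i^\theta,d_i)\Big)+\tau^\theta m\Big] \tag{4}
$$

over $d,x^\theta\in X$ and $0\le y\le1$. The maximum is $\Psi(m)$, and $\tau^\theta>0$ only if the budget binds in state $\theta$. Evaluating (4) at an optimal solution for budget $2m$ gives

$$
\Psi(2m)-\Psi(m)\le m\bar\tau. \tag{5}
$$

*Prices bound utilities.* Optimality in $y$ forces $y^\theta_{\ell j}=1$ when $f_\ell(\theta,j)>p_\ell^\theta$, and $y^\theta_{\ell j}=0$ when $f_\ell(\theta,j)<p_\ell^\theta$. Hence

$$
|\{j:f_\ell(\theta,j)>p^\theta_\ell\}|\le\sum_ix^\theta_{i\ell}\le|\{j:f_\ell(\theta,j)\ge p^\theta_\ell\}|.
$$

Both bounds are integers, so the rounded load $n_\ell$ satisfies them too. By monotonicity, $f_\ell(\theta,n_\ell)\ge p^\theta_\ell$ if $n_\ell\ge1$, and $f_\ell(\theta,n_\ell+1)\le p^\theta_\ell$ if $n_\ell<N$. Every profile $a$ recommended in state $\theta$ therefore satisfies

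$$
U_i(\theta,a)\ge w^\theta_{ia_i},\qquad U_i(\theta,(k,a_{-i}))\le w^\theta_{ik}\quad\text{for }k\ne a_i. \tag{6}
$$

*Persuasiveness.* Fix $i$ and actions $\ell\ne k$. In $d_i$ and in every $x_i^\theta$, move all the mass on $\ell$ to $k$. Applying the same map to two distributions cannot increase their total variation distance. Optimality in (4) thus gives

$$
\sum_\theta\mu(\theta)\,x^\theta_{i\ell}\,(w^\theta_{i\ell}-w^\theta_{ik})\ge0 .
$$

Since $\mathbb P(a_i=\ell\mid\theta)=x^\theta_{i\ell}$, this inequality and (6) imply (1).

*Welfare.* Replacing $d_i$ and every $x_i^\theta$ by the point mass on action $0$ makes agent $i$'s term in (4) zero. Her term at the optimum is therefore nonnegative. By (6),

$$
\mathbb E\,U_i\ge\sum_\theta\mu(\theta)\langle w^\theta_i,x^\theta_i\rangle\ge\sum_\theta\mu(\theta)\tau^\theta\,\mathrm{TV}(x^\theta_i,d_i).
$$

Summing over $i$ and using complementary slackness gives $\mathbb E\,W\ge m\bar\tau$. Now apply (5). ∎

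**Proof of Lemma 3.** Let $g_\theta(x)=\max_a\Phi(\theta,a)-\Phi(\theta,x)$. By Lemma 1, $g_\theta(x)\ge0$ and $\mathbb E\,g_\theta(x)\ge\Gamma$ for every fixed $x\in X$. A budget $m\ge N$ imposes no restriction. So if $(d,x)$ is optimal for budget $\eta$, then

$$
\Psi(m)-\Psi(\eta)=\mathbb E\,g_\theta(x^\theta).
$$

It suffices to find one $\hat d\in X$ with $g_\theta(x^\theta)\ge g_\theta(\hat d)/4$ for every $\theta$.

There are $N(M+1)+M\le3NM$ coordinates. Call a coordinate $z$ *settled* if $z(d)$ is within $2\eta$ of an integer. Draw $a$ from a rounding of $d$. Let $E$ be the event that every settled coordinate is rounded to its nearest integer. Each fails with probability at most $2\eta$, so $\mathbb P(E)\ge1-6NM\eta=1/2$. Define $\hat d=\mathbb E[a\mid E]$.

Fix $\theta$ and put $x'=(4x^\theta-\hat d)/3$. The budget constraint gives $|z(x^\theta)-z(d)|\le\eta$ for every coordinate. We check that $z(\hat d)$ and $z(x')$ lie in a common interval between consecutive integers, within the feasible range of $z$.

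Suppose first that $z$ is settled, with nearest integer $k$. Then $z(\hat d)=k$ and $z(x')-k=\frac43(z(x^\theta)-k)$. Thus $z(x')$ lies on the same side of $k$ as the feasible value $z(x^\theta)$, at distance at most $4\eta<1$.

Otherwise, write $z(d)=k+\varphi$ with $k$ an integer and $2\eta<\varphi<1-2\eta$. Then

$$
0\le z(\hat d)-k\le\varphi/\mathbb P(E)\le2\varphi,\qquad z(x^\theta)-k\ge\varphi-\eta\ge\varphi/2 .
$$

Hence $z(x')\ge k$. The same argument with $1-\varphi$ gives $z(\hat d),z(x')\le k+1$.

The rows of $x'$ sum to one, so $x'\in X$. Moreover, $g_\theta$ is affine on the segment from $\hat d$ to $x'$. Since $x^\theta=\frac14\hat d+\frac34x'$,

$$
g_\theta(x^\theta)=\tfrac14g_\theta(\hat d)+\tfrac34g_\theta(x')\ge\tfrac14g_\theta(\hat d).\qquad∎
$$

**Proof of Lemma 4.** We begin with a pointwise inequality.

**Lemma 6.** Under Assumption 1, let $a$ and $c$ be profiles with loads $n_\ell$ and $\beta_\ell<N$, respectively. For every $\theta$,

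$$
W(\theta,a)-\sum_{i:c_i\ne0}\big(f_{c_i}(\theta,n_{c_i}+1)-r_{ic_i}\big)\le\Phi(\theta,a)-\Phi(\theta,c)+\sum_{\ell:\beta_\ell\ge1}(\beta_\ell+1)D_\ell(\theta,\beta_\ell).
$$

*Proof.* Subtract $\Phi(\theta,a)-\Phi(\theta,c)$ from the left side. The costs cancel. Suppressing $\ell$ and $\theta$, each destination contributes

$$
T(n)=nf(n)-\sum_{j\le n}f(j)+\sum_{j\le\beta}f(j)-\beta f(n+1).
$$

If $\beta=0$, then $T(n)\le0$. Suppose $\beta\ge1$. Reading $nD(n)$ as zero at $n=0$, we have

$$
T(n+1)-T(n)=\beta D(n+1)-nD(n).
$$

Concavity of $nf(n)$ gives $nD(n)\le(n+2)D(n+1)$ for $n\le N-2$. So $T$ is nondecreasing up to $\beta-1$. Convexity of $f$ gives $D(n+1)\le D(n)$, so $T$ is nonincreasing from $\beta$ on. Finally, $T(\beta-1)=(\beta-1)D(\beta-1)$ and $T(\beta)=\beta D(\beta)$ are both at most $(\beta+1)D(\beta)$. ∎

Under Assumption 2, every type has an idle agent in $a^0$. Neither replacing a mover by an idle agent, nor removing a mover, nor adding one can raise $\bar\Phi$. Therefore every mover at $\ell$ has cost $r_\ell$, and

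$$
\alpha_\ell:=\bar f_\ell(b_\ell)-r_\ell\ge0\ \text{ if }b_\ell\ge1,\qquad\gamma_\ell:=r_\ell-\bar f_\ell(b_\ell+1)\ge0\ \text{ for all }\ell. \tag{7}
$$

Note that $\alpha_\ell+\gamma_\ell=\bar D_\ell(b_\ell)$ when $b_\ell\ge1$.

Fix an optimal mechanism. An agent can ignore it and always take the same action. By (1) and monotonicity,

$$
\mathbb E\,U_i\ge0,\qquad\mathbb E\,U_i\ge\mathbb E\,f_\ell(\theta,n_\ell+1)-r_{i\ell}\quad\text{for all }i,\ell. \tag{8}
$$

Obtain $c$ from $a^0$ by sending home the movers at destinations with $b_\ell=1$. Let

$$
Z=\sum_{i:c_i\ne0}\big(\mathbb E\,f_{c_i}(\theta,n_{c_i}+1)-r_{ic_i}\big).
$$

Apply the second inequality of (8) to each mover in $c$ and to her idle partner, and the first to everyone else. This gives $\mathrm{OPT}\ge2Z$. Taking expectations in Lemma 6,

$$
\tfrac12\mathrm{OPT}\le\mathrm{OPT}-Z\le\Gamma+\sum_{\ell:b_\ell=1}\alpha_\ell+\sum_{\ell:b_\ell\ge2}(b_\ell+1)\bar D_\ell(b_\ell)\le\Gamma+\tfrac32Q.\qquad∎
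$$

**Proof of Lemma 5.** Recommendations are independent of $\theta$, so agents evaluate payoffs using $\bar f$. By (7), following any recommendation yields nonnegative utility.

An agent's posterior probability of heads is $1/2$ if she is in no team. In the team of $\ell$, it is $b_\ell/(2b_\ell-1)$ if she is told to move, and $b_\ell/(2b_\ell+1)$ if she is told to stay. In every case it is at least $1/3$.

Deviating to a destination $k\notin S$ yields at most $-\gamma_k\le0$. Deviating to $k\in S$ yields at most $-\gamma_k$ on heads and at most $\alpha_k$ on tails. Membership in $S$ gives $2\alpha_k\le\gamma_k$, so this deviation yields at most $\frac23\alpha_k-\frac13\gamma_k\le0$. The mechanism is therefore persuasive. This part did not use Assumption 1.

For welfare, consider each destination. If $b_\ell=1$, it contributes $\alpha_\ell$. If $b_\ell\ge2$ and $\ell\notin S$, it contributes $b_\ell\alpha_\ell\ge b_\ell\bar D_\ell(b_\ell)/3$. If $\ell\in S$, heads contributes a nonnegative amount, and by convexity tails contributes

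$$
\tfrac12(b_\ell-1)\big(\alpha_\ell+\bar D_\ell(b_\ell-1)\big)\ge\tfrac14b_\ell\bar D_\ell(b_\ell).
$$

The total is at least $Q/4$. ∎

**Proof of Theorem 1.** Maximizing $\bar\Phi$ is a minimum cost flow problem from types to destinations, with or without the restriction that at most half of each type moves. Comparing the two optimal values implements Step 2. Every candidate mechanism is persuasive, and its welfare can be computed in polynomial time.

Since $2^J\eta\ge N$, Lemmas 2 and 3 give

$$
J\cdot\mathrm{ALG}\ge\sum_{j=0}^{J-1}\big(\Psi(2^{j+1}\eta)-\Psi(2^j\eta)\big)\ge\Gamma/4 .
$$

Part (a) follows from $\mathrm{FB}\le\Gamma$. Part (b) follows from Lemmas 4 and 5.

For (c), assume $\Delta<\infty$, so that every $b_\ell<N$, and let $s$ attain the minimum. Put

$$
\rho=\sum_{i:a^0_i\neq0}\big(r_{s(i)a^0_i}-r_{ia^0_i}\big),\qquad R=\sum_{\ell:b_\ell\ge1}b_\ell\bar D_\ell(b_\ell).
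$$

Maximality of $a^0$ gives $\rho\ge0$. Expanding the definitions gives $\rho+R=\Delta+\bar W(a^0)$.

Define $Z$ as in the proof of Lemma 4, now with $c=a^0$. Applying (8) to each mover $i$ and to $s(i)$ gives $\mathrm{OPT}\ge2Z-\rho$. Lemma 6 gives $\mathrm{OPT}-Z\le\Gamma+2R$. Therefore

$$
\mathrm{OPT}\le2\Gamma+4R+\rho\le2\Gamma+4\bar W(a^0)+4\Delta\le(8J+4)\,\mathrm{ALG}+4\Delta.\qquad∎
$$

**Proof of Proposition 1.** Let $T=\lceil(NM/\varepsilon)^2\rceil$. Draw $T-1$ states and insert the true state at a uniformly random position in the list. Compute the best mechanism from Step 1 of Algorithm 1 for the uniform prior on the $T$ positions. Use its recommendations for the true position.

The list consists of $T$ independent draws, and the true position is uniform conditional on the list. Hence (1) holds conditional on every list, and so it holds unconditionally.

Let $\hat\Gamma$ and $\hat f$ be the values of $\Gamma$ and $\bar f$ under the empirical prior. The first term of $\hat\Gamma$ is an unbiased estimate of the first term of $\Gamma$. The second terms differ by at most $\sum_{\ell,j}|\hat f_\ell(j)-\bar f_\ell(j)|$, whose expectation is at most $NM/\sqrt T\le\varepsilon$. The expected welfare is thus at least $\mathbb E\,\hat\Gamma/(4J)\ge(\Gamma-\varepsilon)/(4J)$. ∎

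**Proof of Proposition 2.** Let $\theta$ be uniform on $\{0,1\}$, let every moving cost equal $N=2^M$, and set

$$
f_\ell(\theta,n)=\theta\big(N+2^{-\ell}(1-n/2^\ell)\big).
$$

Assumption 1 holds, and no agent moves without information. Put $t_\ell=n_\ell/2^\ell$. In state $1$, the welfare at $\ell$ is $t_\ell(1-t_\ell)$. There are enough agents to set every $t_\ell=1/2$, so $\mathrm{FB}=M/8$.

Fix a persuasive mechanism, and take expectations conditional on $\theta=1$. Let $P_\ell=\mathbb E[t_\ell(1-t_\ell)]$ and $s_\ell=\mathbb E\,t_\ell^2$. Movers lose in state $0$, so (1) forces $P_\ell\ge0$. Then $(\mathbb E\,t_\ell)^2\le s_\ell\le\mathbb E\,t_\ell$, which gives $\mathbb E\,t_\ell\le1$.

In state $0$, all destinations give the same utility. Summing (1) over agents for the deviation from $\ell+1$ to $\ell$ therefore gives

$$
P_{\ell+1}\ge2\,\mathbb E\big[t_{\ell+1}(1-t_\ell-2^{-\ell})\big]\ge2(P_{\ell+1}+s_{\ell+1})-(s_\ell+s_{\ell+1})-2^{1-\ell}.
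$$

Thus $P_{\ell+1}\le s_\ell-s_{\ell+1}+2^{1-\ell}$. Summing, $\sum_\ell P_\ell\le P_1+s_1+2\le3$. Hence $\mathrm{OPT}\le3/2$. ∎

**Proof of Theorem 2(a).** Let $G=(V,E)$ have $\nu\ge3$ vertices and independence number $\alpha(G)$, and let $K\ge2$ be even. We construct an instance with

$$
\frac{K\alpha(G)}8\le\mathrm{OPT}\le\frac{K\alpha(G)+\nu+6}8. \tag{9}
$$

*Construction.* The destinations are the pairs $(j,v)\in[K]\times V$, and we call $j$ the *layer*. Thus $M=K\nu$. Let $e_j=M^{3j}$, let $\theta$ be uniform on $\{0,1\}$, and set

$$
f_{(j,v)}(\theta,n)=\theta\Big(1+\frac{(1-n/e_j)^+}{e_j}\Big).
$$

For each $(j,v)\in[K+1]\times V$ there is a group of $Me_K$ agents. The destinations *near* this group are $(j,v)$ itself, if $j\le K$, and all $(h,v')$ with $h<j$ and $vv'\in E$. Near destinations cost $1$, and all others cost $3$.

Since $f\le2\theta$, no agent moves without information, and a persuasive mechanism recommends only near destinations or home. In state $1$, an agent at a near destination in layer $j$ with load $n$ earns $(1-n/e_j)^+/e_j\in[0,1/e_j]$. The welfare at any destination is at most $1/4$.

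*Lower bound.* Let $I$ be a maximum independent set. In state $0$, everyone stays. In state $1$, do the following for each $j\in[K]$.

- For each $v\in I$, send $e_j/2$ agents of group $(j,v)$ to $(j,v)$.
- For each vertex $v'$ with a neighbor in $I$, choose one such neighbor $v$, and send $e_j$ agents of group $(K+1,v)$ to $(j,v')$.

The groups are large enough for this. Since $I$ is independent, no destination is used twice. Each mover earns a nonnegative amount. Every other destination near her, in any layer $h$, already has load $e_h$ and would give her zero.

An agent who deviates when told to stay loses at least $1$ in state $0$, where she is always told to stay. She gains at most $1$ in state $1$. So the mechanism is persuasive, and its welfare is $K|I|/8$.

*Upper bound.* Fix a persuasive mechanism. State $0$ contributes no positive welfare, so condition on $\theta=1$. Call a destination in layer $j$ *open* if its load is at most $(1-1/M)e_j$. A destination that is not open has welfare at most $1/M$, so these contribute at most $1$ in total.

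Entering an open near destination in layer $h$ yields at least $(1/M-1/e_h)/e_h\ge1/(2Me_h)$. Call an agent sent to layer $j$ *envious* if some destination near her in a layer $h<j$ is open.

Let $\ell$ be in layer $j$ and $k$ in an earlier layer, both near agent $i$. They give her equal utility in state $0$, and $k$ gives nonnegative utility in state $1$. So (1) implies

$$
\mathbb P(a_i=\ell,\ k\text{ is open})\le2Me_{j-1}\,\mathbb E\big[\mathbf 1\{a_i=\ell\}U_i\big].
$$

Sum over $i$ and $k$. The expected number of envious agents at $\ell$ is at most $M^2e_{j-1}/2$, and each earns at most $1/e_j$. Over all $M$ destinations, envious agents therefore earn at most $1/2$ in expectation.

It remains to count, in a fixed profile, the open destinations holding an agent who is not envious. Let $O_j$ be the set of vertices $v$ such that $(h,v)$ is open for some $h<j$. Each vertex has at most one first open layer, so at most $\nu$ open destinations $(j,v)$ have $v\notin O_j$.

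Now suppose $v\in O_j$, and $(j,v)$ holds an agent who is not envious. Any group other than $(j,v)$ that is near $(j,v)$ is also near every $(h,v)$ with $h<j$, and one of those is open. So the agent belongs to group $(j,v)$. As she is not envious, $v$ has no neighbor in $O_j$. For fixed $j$, all such vertices $v$ lie in $O_j$ and have no neighbor in $O_j$, so they form an independent set.

The count is thus at most $\nu+K\alpha(G)$. Conditional welfare is at most $(\nu+K\alpha(G))/4+3/2$, which proves (9).

*The gap.* We use the following consequence of the 2-to-2 games theorem [10, 16, 17]. For every constant $0<\delta<1/4$, it is NP-hard to distinguish $\nu_0$-vertex graphs $G_0$ with $\alpha(G_0)\ge\nu_0/4$ from those with $\alpha(G_0)\le\delta\nu_0$.

Choose an integer $q\ge2$ with $q-1>(1-\varepsilon)(q+2)$, and take $\delta=4^{-q}$. Put $t=\lceil\log_4\log_2\nu_0\rceil$, $L=4^t=\Theta(\log\nu_0)$, and $K=L^q$.

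Let $G$ have as vertices the $t$-tuples of vertices of $G_0$, with two tuples adjacent if they are adjacent in some coordinate. A set of tuples is independent exactly when all its projections are. Hence $\nu=\nu_0^t$ and $\alpha(G)=\alpha(G_0)^t$.

By (9), the two cases give $\mathrm{OPT}\ge L^{q-1}\nu/8$ and $\mathrm{OPT}\le(2\nu+6)/8\le\nu/2$. Also, $\log(NM)=O(K\log M)=O(L^{q+2})$. The reduction therefore takes quasi-polynomial time, and its gap $L^{q-1}/4$ exceeds $(\log NM)^{1-\varepsilon}$ for large $\nu_0$. ∎

**Proof of Theorem 2(b).** Satisfiability is NP-hard when each variable occurs at most three times [21]. After removing pure literals, each literal occurs at most twice. Take such a formula with $\nu$ variables, and an integer $H\ge2$.

Create a destination $A$ with value $2H^2$, a destination $B$ with value $1$, and a destination with value $2H$ for each literal. Values are shared equally. The agents are as follows.

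- Agents $1$ and $2$ have cost $H^2-1$ at $A$. Agent $2$ also has cost $0$ at $B$.
- Each variable has an agent with cost $0$ at $B$ and cost $2H-1$ at its two literals.
- Each clause has an agent with cost $0$ at its literals.

All other costs are $3H^2$, and a persuasive mechanism never recommends such moves.

Suppose the formula is satisfiable. Put agent $1$ at $A$, agent $2$ at $B$, and each variable agent at her false literal. Put each clause agent at one of her true literals, so as to occupy as many literals as possible.

Agent $1$ earns her maximum, $H^2+1$. Agent $2$ and the variable agents earn $1$, and cannot earn more by deviating. A clause agent who is alone earns her maximum. One who shares earns $H$, and by the choice of assignment none of her literals is empty, so she cannot gain either. This profile is an equilibrium, and $\mathrm{OPT}\ge H^2$.

Suppose the formula is unsatisfiable, and fix a persuasive mechanism. Each agent has a destination that gives her positive utility whatever is recommended to the others, so nobody is told to stay. In particular, agent $1$ is always at $A$. Agent $2$ can secure $1$ at $A$, so she is sent to $B$ only when she would be alone there.

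A variable agent always earns at most $1$, and earns at most $1-H$ when she shares a literal. Her expected utility is nonnegative, so she shares a literal with probability at most $1/H$.

If agent $2$ is at $B$, every variable agent is at a literal. If none of them shared, declaring their literals false would satisfy every clause. Hence agent $2$ is at $B$ with probability at most $\nu/H$. Adding the welfare at $A$, at $B$ and at the literals gives

$$
\mathrm{OPT}\le\big(2+H^2\cdot\nu/H\big)+1+4\nu H\le8\nu H.
$$

The choice $H=16\nu\cdot2^{(NM)^c}$ has polynomial bit length and makes the gap larger than $2^{(NM)^c}$. ∎

**Proof of Theorem 3.** We have $n_\ell=\sum_j\mathbf 1\{n_\ell\ge j\}$ and $u_k(\theta,n_k+1)=u_k(\theta,1)-\sum_hD_k(\theta,h)\mathbf 1\{n_k\ge h\}$. So any distribution of loads with tail probabilities $y$ satisfies

$$
\mathbb E[n_\ell u_k(\theta,n_k+1)\mid\theta]=\sum_j\Big(u_k(\theta,1)y^\theta_{\ell j}-\sum_hD_k(\theta,h)\,\mathbb P(n_\ell\ge j,\,n_k\ge h\mid\theta)\Big).
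$$

Each joint probability is at most $\min\{y^\theta_{\ell j},y^\theta_{kh}\}$. The objective and the remaining constraints depend only on $y$. Thus every feasible solution of the large-pool problem gives a feasible solution of (LP.2) with the same value. Conversely, the common $\xi$ realizes the tail probabilities $y$ and attains all these minima at once. This proves the first claim. Let $V$ be the common optimal value.

For finite $N$, consider the full-information loads $n^*_\ell(\theta)=|\{n\le C:u_\ell(\theta,n)\ge0\}|$. They have nonnegative welfare, satisfy (2), and satisfy $u_k(\theta,n_k^*+1)\le-\delta$. To *repair* a distribution of loads, use it with probability $1/(1+\varepsilon)$ and use $n^*$ otherwise. This preserves (2) and at least a $1/(1+\varepsilon)$ fraction of the welfare.

A distribution satisfying (3) has $\mathbb E\,u_k(\theta,n_k+1)\le MCB/N\le\varepsilon\delta$. Repairing an optimal capped mechanism therefore gives a feasible large-pool solution, so $V\ge\mathrm{OPT}_C/(1+\varepsilon)$.

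For a large-pool solution, the left side of (3) is at most $MCB=\varepsilon(N-MC)\delta$. For $n^*$, it is at most $-(N-MC)\delta$. Repairing the optimal large-pool solution therefore gives a persuasive mechanism, with welfare at least $V/(1+\varepsilon)\ge\mathrm{OPT}_C/(1+\varepsilon)^2$. ∎
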